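# Sketched Robust PCA: Nearly Optimal Running Time at Every Rank for Well-Conditioned Matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust principal component analysis (RPCA) splits an $n\times n$ matrix into a $\mu$-incoherent part of rank $r$ and a sparse matrix of outliers. We determine its arithmetic complexity, up to logarithmic factors, when the condition number $\kappa$ is bounded. Suppose that a fraction $c/(\mu r)$ of each row and column is corrupted, which is the optimal order, and that any dense noise is small relative to the target accuracy. We give a randomized algorithm that computes an entrywise accurate, implicit CUR representation of the low-rank part in $\widetilde O(nr+\kappa\mu^2r^2)$ operations. We also prove that $\Omega(nr+\mu^2r^2)$ entries must be read. Another $\widetilde O(n^2+\kappa nr)$ operations find every outlier above the target accuracy, with no false positives. With $s\le cn/(\mu r)$ outliers per row and column, $\widetilde O(\kappa s)$ matrix-vector products also suffice to find them. Finally, we show that a nearly quadratic bound without the factor $\kappa$ would give the same bound for bilinear forms in the inverse of a general matrix.

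## 1 Introduction

We study the following RPCA problem. Given
$$Y=X_\star+S_\star+N\in\mathbb R^{n\times n},\tag{1}$$
where $X_\star$ has rank $r$, $S_\star$ is sparse with arbitrary nonzero values, and $N$ is small or zero, recover $X_\star$ and $S_\star$.

Cai, Liu and Yin [1] asked for a highly efficient method for high-dimensional instances. Their algorithm, Learned Robust PCA (LRPCA), alternates soft-thresholding with scaled gradient steps and costs about $3n^2r$ flops per layer. Learning reduces the number of layers, but each layer still multiplies out a rank-$r$ matrix. They suggest CUR decompositions for the largest problems, note that the stability of this step under outliers lacks a theory, and name stochastic methods as a future direction.

The matrix $X_\star$ has about $nr$ degrees of freedom, and $Y$ has $n^2$ entries. This raises two questions. *Can the low-rank part be recovered in about $nr$ operations? Can the outliers be found in about $n^2$ operations, whatever the rank?* We answer both affirmatively for bounded incoherence and condition number.

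**Related work.** Convex programming recovers $X_\star$ exactly [2, 3]. It tolerates a worst-case outlier fraction $\alpha\lesssim1/(\mu r)$, which is the optimal order [4]. AltProj [5] attains this tolerance in $\widetilde O(n^2r^2)$ operations. Gradient descent [6], ScaledGD [7] and LRPCA [1] cost $O(n^2r)$ per iteration. The guarantees for the last two need $\alpha\lesssim1/(\mu r^{3/2}\kappa)$, and the guarantee for LRPCA uses thresholds computed from $X_\star$.

Among methods that subsample, PG-RMC [8] has the optimal tolerance. In our normalization it reads $\widetilde O(\mu^2r^2n)$ entries and takes $\widetilde O(\mu^2r^3n)$ operations. Robust CUR [10] has a guarantee at cost $\widetilde O(nr^3)$ for bounded $\mu$. The closest algorithm to ours is IRCUR [9], which alternates thresholding and truncated CUR on sampled rows and columns at cost $O(nr^2\log^2n)$ per iteration. Its convergence and its stability under noise were left open in [9]. Even for matrix completion without outliers, the usual benchmark is $nr^2$, the cost of evaluating a factorization on $nr$ entries [11]. Perturbation bounds for CUR in unitarily invariant norms appear in [12, 13].

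We borrow several tools. The thresholding step comes from [1], and entrywise control of powers of a sparse matrix comes from [5]. CountSketch is due to [14], and bit-by-bit decoding appears in [19]. Sketching an unformed matrix product is the idea behind compressed matrix multiplication [15] and the correction of erroneous products [16]. There the factors are known and correct, whereas ours are corrupted too. Ridge regression replaces spectral truncation in [17], and our leverage score estimates follow [18].

**Contribution.** We introduce Sketched Robust PCA (SRPCA). For $\alpha\le c/(\mu r)$, under the accuracy and noise conditions of Section 2.1, we prove the following.

1. SRPCA recovers $X_\star$ in CUR form in $\widetilde O(nr+\kappa\mu^2r^2)$ operations, and $S_\star$ in $\widetilde O(n^2+\kappa nr)$ more (Theorem 1). It uses no SVD, training, oracle thresholds or fast matrix multiplication.
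2. The outliers can be recovered from a number of matrix-vector products that does not grow with the rank (Theorem 2).
3. For bounded $\kappa$, the first bound is optimal in $n$, $r$ and $\mu$ simultaneously, up to logarithms (Theorem 3). Improving its dependence on $\kappa$ for explicit recovery would speed up a basic problem on general linear systems (Theorem 4).

**Notation.** For a matrix $M$, $\|M\|_\infty$ is the largest magnitude of an entry, $\|M\|_2$ is the spectral norm, and $\|M\|_{2,\infty}$ is the largest Euclidean norm of a row. Submatrices are written $M_{I,J}$. We put $\sigma_i=\sigma_i(X_\star)$ and $\kappa=\sigma_1/\sigma_r$. Soft-thresholding is $\mathcal S_\zeta(x)=\operatorname{sign}(x)\max\{|x|-\zeta,0\}$, applied entrywise. A scalar added to a matrix means that multiple of the identity. The symbol $\widetilde O$ hides a fixed power of $\log(n\rho/\varepsilon)$, where $\varepsilon$ is the accuracy and $\rho$ bounds the entries of $X_\star$. We count exact arithmetic operations and take $n\ge2$.

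## 2 Proposed method

A *cross* consists of a set $I$ of $m$ rows and a set $J$ of $m$ columns. SRPCA first selects a cross, as described in Section 3, and then cleans it with Algorithm 1.

> **Algorithm 1: the SRPCA iteration**
>
> **Input:** $Y$; a cross $(I,J)$; a sparsity level $d$; a bound $\rho$; an accuracy $\varepsilon$.
>
> **Initialization:** $\zeta_0=2\rho$, and $S_0=\mathcal S_{\zeta_0}(Y)$ on the cross.
>
> **For** $k=0,1,\dots$:
> 1. Let $C_k,W_k,R_k$ be the blocks $(:,J)$, $(I,J)$, $(I,:)$ of $Y-S_k$. Put $\lambda_k=30d\zeta_k$.
> 2. If $\zeta_k\le\varepsilon$, set $K=k$ and return $(C_K,W_K,R_K,\lambda_K)$.
> 3. Compute $\widetilde S=\mathrm{Sketch}(J,d)$ on the columns $J$. Use the transposed procedure on the rest of the cross.
> 4. Set $\zeta_{k+1}=\zeta_k/2$ and $S_{k+1}=\mathcal S_{\zeta_{k+1}}(\widetilde S)$.
>
> **Optional detection pass** on a column set $T$: at $k=K$, return $\widehat S=\mathcal S_{\zeta_K/2}(\mathrm{Sketch}(T,s))$.

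**Updating $X$.** The estimate of $X_\star$ is the regularized CUR product
$$X_k=C_k(W_k^\top W_k+\lambda_k^2)^{-1}W_k^\top R_k.\tag{2}$$
Neither this product nor the inverse is formed.

**Updating $S$.** The procedure $\mathrm{Sketch}(T,s)$ estimates $Y-X_k$ on the columns $T$. Put $w=20000s$. For each $j\in T$, independently draw a uniform sign $g_j$ and a uniform bucket $h(j)\in[w]$. Let $\Phi\in\mathbb R^{|T|\times w}$ have entries $\Phi_{j,h(j)}=g_j$ and zeros elsewhere. Compute
$$Y_{:,T}\Phi-C_k(W_k^\top W_k+\lambda_k^2)^{-1}W_k^\top\big((R_k)_{:,T}\Phi\big)\tag{3}$$
from right to left. Solve each of the $w$ linear systems by MINRES [22] until the residual norm is at most $\lambda_k^2\zeta_k/(70\rho\sqrt m)$.

The estimate of entry $(i,j)$ is $g_j$ times entry $(i,h(j))$ of (3). Return the entrywise median over $q$ independent repetitions, where $q$ is logarithmic.

**Computational complexity.** The selected cross has $m=O(r\log n)$ and $d=O(\log n)$. An iteration therefore needs only polylogarithmically many linear solves and products with $C_k$ and $R_k$. A full row of $Y$ has $O(n/r)$ outliers, so the detection pass needs $O(n/r)$ buckets. Multiplication by $C_K$ costs $\widetilde O(nr)$ per bucket, and the rank cancels. Appendix B gives the full count.

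**Limitations.** The output represents $X_\star$ but does not contain its singular vectors. By Lemma 10, applying (2) to a vector costs $\widetilde O(nr+\kappa r^2)$. The input must be fixed before the algorithm draws its random numbers. The constants are large and have not been optimized, and we make no claim about floating-point behavior or practical speed.

### 2.1 Theoretical results

**Assumption 1 (incoherence).** The compact SVD $X_\star=U_\star\Sigma_\star V_\star^\top$ has rank $r$ and satisfies $\|U_\star\|_{2,\infty}^2,\|V_\star\|_{2,\infty}^2\le\mu r/n$, where $1\le\mu\le n/r$.

**Assumption 2 (sparsity).** Every row and every column of $S_\star$ has at most $\alpha n$ nonzero entries.

Throughout, $c>0$ is a sufficiently small absolute constant.

**Theorem 1 (Recovery in nearly optimal time).** *Let Assumptions 1 and 2 hold. Suppose that $\mu$, $r$, $\varepsilon>0$ and $\rho\ge\max\{\varepsilon,\|X_\star\|_\infty\}$ are given, and that*
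$$\alpha\le\frac{c}{\mu r},\qquad\varepsilon\le\frac{c\,r\sigma_r}{n\log n},\qquad\|N\|_\infty\le\frac{c\,\varepsilon}{\mu r}.$$
*With probability at least $1-n^{-10}$, both statements below hold.*

*(a) SRPCA reads $O(nr\log n+\mu^2r^2\log^2n)$ entries and performs $\widetilde O(nr+\kappa\mu^2r^2)$ operations. It returns $\lambda>0$ and matrices $C,W,R$ of sizes $n\times m$, $m\times m$, $m\times n$, where $m=O(r\log n)$, such that*
$$\|C(W^\top W+\lambda^2)^{-1}W^\top R-X_\star\|_\infty\le\varepsilon.$$

*(b) After $\widetilde O(n^2+\kappa nr)$ further operations, it returns $\widehat S$ with*
$$\operatorname{supp}(\widehat S)\subseteq\operatorname{supp}(S_\star),\qquad\|\widehat S-S_\star\|_\infty\le\varepsilon.$$

*Proof.* See Appendix A.1. ∎

In particular, $Y-\widehat S$ gives every entry of $X_\star$ to within $2\varepsilon$. For bounded $\kappa$, this costs polylogarithmically many operations per entry, even when $r$ is proportional to $n$.

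**Remark 1.** A variant with only uniform sampling gives the accuracy in (a) with $m=O(\mu r\log n)$, at cost $\widetilde O(\mu rn+\kappa\mu^2r^2)$. It needs no condition involving $\sigma_r$. It also needs no knowledge of the rank, since any upper bound can replace the product $\mu r$ throughout. See Appendix B.

The same iteration applies when $Y$ is available only as an operator.

**Theorem 2 (Recovery from matrix-vector products).** *Let Assumptions 1 and 2 hold, with $s=\alpha n$ a positive integer and $\alpha\le c/(\mu r)$. Suppose that $s$, $\varepsilon>0$ and $\rho\ge\max\{\varepsilon,\|X_\star\|_\infty,\|S_\star\|_\infty\}$ are given, and that $\|N\|_\infty\le\alpha\varepsilon/40$. With probability at least $1-n^{-10}$, a matrix $\widehat S$ as in Theorem 1(b) can be computed from $\widetilde O(\kappa s)$ products of $Y$ or $Y^\top$ with vectors and $\widetilde O(\kappa s^2n)$ other operations.*

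*Proof.* See Appendix A.5. ∎

For bounded $\kappa$ and $s$, and an operator that can be applied in $\widetilde O(n)$ operations, the total cost is $\widetilde O(n)$.

**Technical innovation.** The main step is an exact formula for the error of (2), used in Lemma 8. The singular values of $X_\star$ enter it through a single matrix, whose norm is at most $3\lambda_k$ whatever they are. This gives an entrywise contraction with no spectral gap or warm start. It also shows that each row of the dense error $X_k-X_\star$ has no more energy than a sparse row at the current threshold. The second fact allows the sketch to use only as many buckets as the sparsity level requires.

## 3 Cross selection

Rounding $\mu$ up changes only the constant $c$, so we take it to be an integer. Set
$$\beta=648,\quad c_1=2\cdot10^6\beta^2,\quad d_0=\lceil20\log_2n\rceil,\quad d=18\beta d_0,$$
$$m=c_1rd_0,\quad m_0=\mu m,\quad\eta=\sqrt{r/m_0}.$$

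A *sampling matrix* is a matrix whose rows are positive multiples of standard basis vectors. Two sampling matrices $\Pi_1,\Pi_2$ define the *bordered matrix*
$$\overline Y=\begin{bmatrix}\mathrm{Id}\\ \Pi_1\end{bmatrix}Y\begin{bmatrix}\mathrm{Id}\\ \Pi_2\end{bmatrix}^\top.$$
Its cross consists of the appended rows and columns. Bordering each term of (1) gives its decomposition.

**Uniform round.** Draw $m_0$ rows and $m_0$ columns uniformly and independently. Run Algorithm 1 with sparsity level $d_0$ on their $m_0\times m_0$ intersection, using that whole submatrix as the cross. Let $W$ be the cleaned submatrix.

**Weighted round.** Put $\lambda=6d_0\varepsilon/\eta$ and $\widehat P=W(W^\top W+\lambda^2)^{-1}W^\top$. Let $\Omega$ have $q'=\Theta(\log n)$ columns with independent uniform entries $\pm1/\sqrt{q'}$. Compute $\widehat P\Omega$ by MINRES, with error at most $\eta$ in each row.

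Let $\widehat\ell_t$ be $\eta^2$ plus the squared norm of computed row $t$, and put $p_t=\widehat\ell_t/\sum_u\widehat\ell_u$. Draw $m$ of the $m_0$ sampled rows independently from $p$, giving row $t$ the weight $(mp_t)^{-1/2}$. This defines $\Pi_1$. The same procedure for $W^\top$ defines $\Pi_2$.

SRPCA then runs Algorithm 1 on $\overline Y$, with sparsity level $d$ and with $\beta\mu\rho$ in place of $\rho$.

## 4 Lower bounds

Both terms in Theorem 1(a) are necessary, even for adaptive algorithms and without outliers.

**Theorem 3.** *Let $\mu$ be an even integer such that $\mu r$ divides $n$, and let $\varepsilon<1/(2r)$. Consider all inputs $Y=X_\star$ that satisfy Assumption 1, $\kappa\le\sqrt2$ and $\|X_\star\|_\infty\le1$. Suppose that a randomized algorithm reads at most $Q$ entries and, on each such input, determines $X_\star$ to entrywise accuracy $\varepsilon$ with probability at least $2/3$. Then*
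$$Q\ge\max\{nr/2,\ \mu^2r^2/6-1\}.$$

The instances in the proof have $\sigma_r\ge n/(\mu r)$, so Theorem 1 applies to them with $\varepsilon=n^{-2}$ for large $n$. The two bounds therefore match up to powers of $\log n$.

**Theorem 4.** *Let $Z\in\mathbb R^{r\times r}$ satisfy $\|Z\|_2\le1$ and $\|Z^{-1}\|_2\le\kappa_0$, where $\kappa_0$ is given. Let $f,g$ be unit vectors. In $O(r^2)$ operations one can build a noiseless instance with $n=O(r)$, $\mu=2$, $\alpha\le c/(\mu r)$, $\kappa\le2\kappa_0$ and $\|X_\star\|_\infty\le1$, in which*
$$[S_\star]_{n,n}=-f^\top Z^{-1}g/\kappa_0^2.$$

Suppose that $S_\star$ could be recovered in $n^2\operatorname{polylog}(n\kappa\rho/\varepsilon)$ operations. Then $f^\top Z^{-1}g$ could be evaluated in nearly quadratic time for every polynomially conditioned $Z$. We know of no such algorithm. This is a conditional obstruction, whereas Theorem 3 is unconditional. Both theorems are proved in Appendix A.6.

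## 5 Conclusion and future work

For bounded condition number and outlier tolerance of the optimal order, recovering $X_\star$ costs $nr+\mu^2r^2$ operations up to logarithms, and finding the outliers costs little more than reading the input. It remains open whether learning the thresholds, ridge parameters and sketch sizes, in the manner of [1], can make the method practical. A finite-precision analysis and sharper bounds for random noise are also open.

## Appendix A: Proofs

We first state what the iteration needs from a cross. Let $Y=X_\star+S_\star+N$ have size $\bar n\times\bar n$, and let $|I|=|J|=m$. Put $W_\star=(X_\star)_{I,J}$, and let $\kappa_W$ be the ratio of its largest and smallest nonzero singular values.

For an integer $1\le d\le m$, the cross is *$d$-good* if the following hold.

- **(G1)** Each row of $(S_\star)_{:,J}$ and each column of $(S_\star)_{I,:}$ has at most $d$ nonzero entries.
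- **(G2)** $X_\star=A^\top W_\star B$ for some $A,B\in\mathbb R^{m\times\bar n}$, where $A_{:,I}$ and $B_{:,J}$ are the orthogonal projectors onto the column space and the row space of $W_\star$.
- **(G3)** Every column of $A$ and $B$ has squared norm at most $\theta:=1/(20000d)$.

A column set $T$ and an integer $s$ are *admissible* if every row of $(S_\star)_{:,T}$ has at most $s$ nonzero entries, $\|B_{:,T}\|_2^2\le s/d$, and $s\ge d|T|/m$. Goodness is preserved by transposition, and $(J,d)$ is always admissible.

### A.1 Proof of Theorem 1

We use two results. They are proved in Appendices A.3 and A.4, and their operations are counted in Appendix B.

**Theorem 5 (Linear convergence).** *Let the cross be $d$-good, $\rho\ge\max\{\varepsilon,\|X_\star\|_\infty\}$ and $\|N\|_\infty\le\varepsilon d/(40m)$. Fix an admissible pair $(T,s)$ and $L\ge\log(4\bar n\rho/\varepsilon)$. For a suitable $q=\Theta(L)$, the following hold with probability at least $1-e^{-L}$.*

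*For every $k\le K$, on the cross,*
$$\operatorname{supp}(S_k)\subseteq\operatorname{supp}(S_\star),\qquad\|S_k-S_\star\|_\infty\le2\zeta_k.\tag{4}$$
*Moreover, $\|W_k-W_\star\|_2\le3d\zeta_k$ and $\|X_k-X_\star\|_\infty\le\zeta_k/20$. The iteration costs $O(L^4d(\bar nm+\kappa_Wm^2))$ operations.*

*The detection pass recovers $(S_\star)_{:,T}$ to entrywise accuracy $\varepsilon$ with no false positives. It costs $O(L^3(\bar n|T|+s\bar nm+s\kappa_Wm^2))$ operations.*

**Theorem 6 (Guaranteed cross).** *Under the hypotheses of Theorem 1, the following hold with probability at least $1-n^{-11}$. The selection in Section 3 reads at most $m_0^2$ entries and costs $\widetilde O(\kappa\mu^2r^2)$ operations. Every squared weight is at most $\beta\mu$. The cross of $\overline Y$ is $d$-good with $\kappa_W\le9\kappa$, and the original $n$ columns are admissible with $s=\lceil4dn/m\rceil$.*

*Proof of Theorem 1.* Choose $c$ small enough that the hypotheses imply
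$$\alpha m_0\le\frac{d_0}6,\qquad\|N\|_\infty\le\frac{\varepsilon d_0}{40m_0},\qquad\varepsilon\le\frac{r\sigma_r}{24d_0n}.\tag{5}$$
Condition on the event of Theorem 6. Bordering multiplies entries by at most $\beta\mu$. The bordered low-rank part is therefore bounded by $\beta\mu\rho$, and the bordered noise by $\beta\varepsilon d_0/(40m)\le\varepsilon d/(40m)$.

Apply Theorem 5 with $\bar n=n+m$, with $T$ the original columns, and with $L$ a sufficiently large multiple of $\log(n\rho/\varepsilon)$. Restrict $C_K$, $R_K$ and $\widehat S$ to the original rows and columns. This gives both accuracy claims.

Part (a) reads at most $m_0^2+2nm$ entries. The operation counts follow from $m=O(r\log n)$, $d=O(\log n)$ and $s=O(n/r)$. The total failure probability is at most $2n^{-11}\le n^{-10}$. ∎

### A.2 Auxiliary lemmata

The first lemma is the observation behind [1, Lemma 5].

**Lemma 7.** *If $\|\widetilde S-S_\star\|_\infty\le\zeta$, then $\mathcal S_\zeta(\widetilde S)$ is supported in $\operatorname{supp}(S_\star)$ and is entrywise within $2\zeta$ of $S_\star$.*

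*Proof.* Entries outside the support have magnitude at most $\zeta$ and become zero. Thresholding moves every entry by at most $\zeta$. ∎

**Lemma 8 (Entrywise stability of regularized CUR).** *Assume (G2) and (G3). Let $C,W,R$ be the three cross blocks of $X_\star+\Delta$, and let $z>0$. Suppose that $|\Delta_{ij}|\le z$ on the cross, and that each row of $\Delta_{:,J}$ and each column of $\Delta_{I,:}$ has $\ell_1$ norm at most $dz$. Put*
$$\lambda=10dz,\qquad E=C(W^\top W+\lambda^2)^{-1}W^\top R-X_\star.$$
*Then $\|E\|_\infty\le z/60$. If, in addition, $\|B_{:,T}\|_2^2\le s/d$ and each row of $\Delta_{I,T}$ has $\ell_1$ norm at most $sz$, then $\|E_{:,T}\|_{2,\infty}\le\sqrt s\,z$.*

*Proof.* Write $\mathcal H(M)=\begin{bmatrix}0&M\\M^\top&0\end{bmatrix}$, and define
$$H=\mathcal H(W_\star),\quad D=\mathcal H(\Delta_{I,J}),\quad G=(H+D-\mathrm i\lambda)^{-1},\quad\Gamma=(D-\mathrm i\lambda)^{-1},\quad\Theta=H-HGH.$$
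The matrices $G$ and $\Gamma$ are complex symmetric and have norm at most $1/\lambda$. The lower left block of $\operatorname{Re}G$ is $(W^\top W+\lambda^2)^{-1}W^\top$. Substituting $H=G^{-1}-\Gamma^{-1}$ gives
$$\Theta=\Gamma^{-1}-\Gamma^{-1}G\Gamma^{-1},\qquad HG=\Theta\Gamma,\qquad GH=\Gamma\Theta,\qquad G=\Gamma-\Gamma\Theta\Gamma.\tag{6}$$

**Error formula.** Fix $(i,j)$, and define vectors in $\mathbb R^{2m}$ by
$$a=(A_{:,i};0),\quad b=(0;B_{:,j}),\quad u=(0;\Delta_{i,J}^\top),\quad v=(\Delta_{I,j};0).$$
By (G2), $(X_\star)_{:,J}=A^\top W_\star$ and $(X_\star)_{I,:}=W_\star B$. Hence
$$E_{ij}=\operatorname{Re}\big[(Ha+u)^\top G(Hb+v)\big]-a^\top Hb.$$
Expanding with (6), we obtain
$$E_{ij}=u^\top(\operatorname{Re}\Gamma)v-\operatorname{Re}\big[(a-\Gamma u)^\top\Theta(b-\Gamma v)\big].\tag{7}$$

**Bound of the first term.** All absolute row and column sums of $D$ are at most $dz=\lambda/10$. So its operator norms on $\ell_1$ and $\ell_2$ are at most $dz$. We have $\operatorname{Re}\Gamma=D(D^2+\lambda^2)^{-1}$, and a Neumann series gives
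$$|u^\top(\operatorname{Re}\Gamma)v|\le\|u\|_1\|D\|_\infty\frac{\|v\|_1}{\lambda^2-d^2z^2}\le\frac z{99}.$$

**Bound of the second term.** Since $\|\Gamma^{-1}\|_2^2\le1.01\lambda^2$, the first identity in (6) gives $\|\Theta\|_2\le3\lambda$.

Let $P=\operatorname{diag}(A_{:,I},B_{:,J})$, which is the orthogonal projector onto the range of $H$. The definition of $\Theta$ shows that $\Theta=P\Theta P$. By (G3), $\|Px\|_2\le\sqrt\theta\|x\|_1$ for every $x$. Also, $\|\Gamma u\|_1\le dz/(\lambda-dz)=1/9$. Therefore
$$\|P(a-\Gamma u)\|_2\le2\sqrt\theta,$$
and the same bound holds for $b-\Gamma v$. The second term of (7) is thus at most $12\theta\lambda=0.006z$ in magnitude. Since $1/99+0.006<1/60$, the first claim follows.

**Bound of a row.** Fix $i$ and let $j$ range over $T$. The vectors $b$ form a matrix of norm at most $\sqrt{s/d}$. The vectors $v$ form a matrix of norm at most $\sqrt{ds}\,z$, by its row and column sums. Also, $\|u\|_2\le\sqrt d\,z$ and $\|\operatorname{Re}\Gamma\|_2\le dz/\lambda^2$. Formula (7) gives
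$$\|E_{i,T}\|_2\le\frac{\sqrt s\,z}{100}+2\sqrt\theta\cdot3\lambda\Big(\sqrt{s/d}+\frac{\sqrt{ds}\,z}\lambda\Big)=\Big(\frac1{100}+66\sqrt{\theta d}\Big)\sqrt s\,z\le\sqrt s\,z.\qquad∎$$

**Lemma 9 (CountSketch).** *Let $y=x+e$, where $x$ has at most $s$ nonzero entries, $\|e\|_\infty\le\zeta/10$ and $\|e\|_2\le4\sqrt s\,\zeta$. Sketch $y$ with $w=20000s$ buckets, allowing an arbitrary error of at most $\zeta/10$ in each bucket. For each $j$, the median of $q$ repetitions is within $0.3\zeta$ of $x_j$, except with probability at most $e^{-0.32q}$.*

*Proof.* Consider one repetition. Another index in $\operatorname{supp}(x)$ shares the bucket of $j$ with probability at most $s/w$. The sum $\sum_{l\ne j:\,h(l)=h(j)}g_le_l$ has second moment at most $16s\zeta^2/w$. It therefore exceeds $\zeta/10$ in magnitude with probability at most $1600s/w$.

These probabilities sum to less than $0.1$. Outside the two events, the error consists of that sum, $e_j$ and the bucket error, so it is at most $0.3\zeta$. Hoeffding's inequality bounds the probability that at least half of the repetitions fail. ∎

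The systems in (3) become ill-conditioned as $\lambda_k\to0$. They remain easy to solve because their spectra have two clusters.

**Lemma 10.** *Suppose that $\|W-W_\star\|_2\le\lambda/10$ and $\|W_\star\|_2/\lambda\le e^{O(L)}$, where $L\ge1$. Started at zero, MINRES on $W^\top W+\lambda^2$ reaches any prescribed relative residual $e^{-O(L)}$ in $O(\kappa_WL^2)$ steps.*

*Proof.* Let $\tau_1$ and $\tau_r$ be the extreme nonzero singular values of $W_\star$. By Weyl's inequality, each eigenvalue of $W^\top W+\lambda^2$ lies in $[\lambda^2,1.01\lambda^2]$ or in $[a,b]$, where
$$a=0.81(\tau_r^2+\lambda^2),\qquad b=1.21(\tau_1^2+\lambda^2).$$
In particular, $b/a\le1.5\kappa_W^2$.

Let $\chi_h$ be the degree-$h$ Chebyshev polynomial for $[a,b]$, normalized so that $\chi_h(0)=1$. Its magnitude is at most $1$ on $[0,b]$ and at most $2e^{-2h\sqrt{a/b}}$ on $[a,b]$. Put
$$p(x)=(1-x/\lambda^2)^t\chi_h(x).$$
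On the first cluster, $|p|\le100^{-t}$. On the second, $|p|\le2(b/\lambda^2)^te^{-2h\sqrt{a/b}}$. Both bounds are small enough for some $t=O(L)$ and $h=O(\kappa_WL^2)$. The claim follows because MINRES minimizes the residual over all polynomials of a given degree with $p(0)=1$. ∎

### A.3 Proof of linear convergence

*Proof of Theorem 5.* Put $\nu=\|N\|_\infty$. For $k\le K$ we have $\zeta_k>\varepsilon/2$. Thus, for every admissible pair $(T,s)$,
$$\nu\le\zeta_k/20,\qquad\nu m\le d\zeta_k/20,\qquad\nu|T|\le s\zeta_k/20.\tag{8}$$
We prove (4) by induction.

**Base case.** Since $\|Y-S_\star\|_\infty\le\rho+\nu\le\zeta_0$, Lemma 7 gives (4) at $k=0$.

**Induction step.** Assume (4) at step $k$, and put $\Delta=S_\star-S_k+N$ on the cross. By (G1) and (8), Lemma 8 applies with $z=3\zeta_k$, and its $\lambda$ equals $\lambda_k$. For every admissible pair,
$$\|X_k-X_\star\|_\infty\le\zeta_k/20,\qquad\|(X_k-X_\star)_{:,T}\|_{2,\infty}\le3\sqrt s\,\zeta_k.$$
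The row and column sums of $\Delta_{I,J}$ also give $\|W_k-W_\star\|_2\le3d\zeta_k=\lambda_k/10$.

Write $Y-X_k=S_\star+E'$, where $E'=N+X_\star-X_k$. By (8), $\nu^2|T|\le s\zeta_k^2/400$. Hence
$$\|E'\|_\infty\le\zeta_k/10,\qquad\|E'_{:,T}\|_{2,\infty}\le4\sqrt s\,\zeta_k.$$

On the cross, the entries of $Y-S_k$ have magnitude at most $\rho+3\zeta_0=7\rho$. The stopping rule makes each linear solve accurate to $\zeta_k/(70\rho\sqrt m)$ in Euclidean norm. Each entry of (3) is therefore computed with error at most $\zeta_k/10$.

The sketches use fresh randomness, so Lemma 9 applies to each row conditionally on the past. Use it with $(T,s)=(J,d)$, and again for the transpose. Except with probability at most $2\bar n^2e^{-0.32q}$, we have $\|\widetilde S-S_\star\|_\infty\le0.3\zeta_k\le\zeta_{k+1}$ on the cross. Lemma 7 then gives (4) at step $k+1$.

**Detection.** At step $K$, apply the same argument to the given pair $(T,s)$. The output has no false positives and has error at most $\zeta_K\le\varepsilon$.

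Finally, $K=O(L)$ and $\bar n\le e^L$. A union bound with a suitable $q=\Theta(L)$ gives failure probability at most $e^{-L}$. ∎

### A.4 Proof of the guaranteed cross

We use three standard facts.

- **Matrix Chernoff bound [20].** Let independent positive semidefinite $r\times r$ matrices have norm at most $\gamma$ and expectations summing to the identity. Their sum has spectrum in $[1/2,3/2]$, except with probability at most $2re^{-1/(12\gamma)}$.
- **Binomial tail.** A binomial variable with mean at most $t/6$ is at least $t$ with probability at most $2^{-t}$.
- **Random projection [21].** Multiplication by $\Omega$ preserves the squared norm of a fixed row vector within a factor of $2$, except with probability at most $2e^{-c_2q'}$, for an absolute constant $c_2>0$.

*Proof of Theorem 6.* Consider sampling matrices for which $\widetilde U=\Pi_1U_\star$ and $\widetilde V=\Pi_2V_\star$ have full column rank. Put $\overline U=[U_\star;\widetilde U]$ and $\overline V=[V_\star;\widetilde V]$. The bordered low-rank part is $\overline U\Sigma_\star\overline V^\top$, and $W_\star=\widetilde U\Sigma_\star\widetilde V^\top$. Thus (G2) holds with
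$$A=\widetilde U(\widetilde U^\top\widetilde U)^{-1}\overline U^\top,\qquad B=\widetilde V(\widetilde V^\top\widetilde V)^{-1}\overline V^\top.\tag{9}$$
A row $u^\top$ of $\overline U$ gives a column of $A$ with squared norm $u^\top(\widetilde U^\top\widetilde U)^{-1}u$. Each estimate below has a symmetric counterpart with rows and columns exchanged.

**Uniform round.** Let $U_0$ consist of the $m_0$ sampled rows of $U_\star$, and put $G_0=U_0^\top U_0$. The matrix Chernoff bound with $\gamma=\mu r/m_0=1/(c_1d_0)$ gives
$$\frac{m_0}{2n}\preceq G_0\preceq\frac{3m_0}{2n}.\tag{10}$$
The squared column norms in (9) are then at most $2\mu r/m_0\le1/(20000d_0)$. By (5) and the binomial tail, every row and column of $S_\star$ meets the sample in at most $d_0$ nonzero entries, counted with multiplicity.

So the uniform cross with unit weights is $d_0$-good. It stays good when the matrix is restricted to the intersection of the sampled rows and columns. For this intersection, (10) gives $\kappa_W\le3\kappa$ and
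$$\sigma_r(W_\star)\ge\frac{m_0\sigma_r}{2n}=\frac{r\sigma_r}{2n\eta^2}.$$
By (5), Theorem 5 applies and yields $\|W-W_\star\|_2\le3d_0\varepsilon=\eta\lambda/2$.

**Leverage scores.** Let $P=U_0G_0^{-1}U_0^\top$ and $\ell_t=\|Pe_t\|_2^2$. Then $\sum_t\ell_t=r$ and $\ell_t\le2\mu r/m_0$. Define $P_\star$ in the same way as $\widehat P$, with $W_\star$ in place of $W$.

The matrix $\mathrm{Id}-\widehat P$ is the upper left block of $\lambda\operatorname{Im}(\mathcal H(W)-\mathrm i\lambda)^{-1}$. The resolvent identity therefore gives
$$\|\widehat P-P_\star\|_2\le\|W-W_\star\|_2/\lambda\le\eta/2.$$
By (5), $\lambda/\sigma_r(W_\star)\le\eta/2$, so $\|P_\star-P\|_2\le\eta^2/4$. Hence $\|\widehat P-P\|_2\le\eta$.

If $|x-y|\le\eta$, then $x^2+\eta^2$ and $y^2+\eta^2$ are within a factor of $3$. Apply this once to $\widehat P-P$ and once to the solver error, and include the factor of $2$ from $\Omega$. It follows that $\widehat\ell_t$ is within a factor of $18$ of $\ell_t+\eta^2$. The latter numbers sum to $2r$, and $\beta=2\cdot18^2$. Thus
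$$\frac1\beta\Big(\frac{\ell_t}r+\frac1{m_0}\Big)\le p_t\le\beta\Big(\frac{\ell_t}r+\frac1{m_0}\Big)\le\frac{3\beta}m.\tag{11}$$

**Weighted round.** Condition on all preceding events. By (11), each squared weight $1/(mp_t)$ is at most $\beta\mu$.

Write $u_t^\top$ for row $t$ of $U_0$. The sampled vectors $(mp_t)^{-1/2}G_0^{-1/2}u_t$ have squared norm $\ell_t/(mp_t)\le\beta r/m$, and their expected outer products sum to the identity. The matrix Chernoff bound gives
$$G_0/2\preceq\widetilde U^\top\widetilde U\preceq3G_0/2.$$
By (10), the spectrum of $\widetilde U^\top\widetilde U$ lies in $[m_0/(4n),9m_0/(4n)]$. So the new cross has $\kappa_W\le9\kappa$.

In (9), the original indices give squared column norms of at most $4r/m$, and the appended indices give at most $2\beta r/m$. Both are bounded by
$$\frac{4\beta r}m=\frac{72\beta^2}{c_1d}\le\frac1{20000d}.$$
This proves (G3).

Each row or column of $S_\star$ has at most $d_0$ nonzero entries in the uniform sample. By (11), the number selected in the weighted round is binomial with mean at most $3\beta d_0=d/6$. The binomial tail gives (G1), since the appended rows and columns are scaled copies of original ones.

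For the original columns $T$ and $s=\lceil4dn/m\rceil$, we have
$$\alpha n\le s,\qquad\|B_{:,T}\|_2^2\le4n/m_0\le s/d,\qquad d|T|/m\le s.$$
So $(T,s)$ is admissible.

The matrix Chernoff and binomial bounds fail with total probability at most $8re^{-c_1d_0/(12\beta)}+4n2^{-d_0}\le n^{-12}$. Large enough constants in $q'$ and $L$ make the remaining failure probability at most $n^{-12}$. ∎

### A.5 Proof of Theorem 2

Take $I=J=[n]$, $d=s$, $A=U_\star U_\star^\top$ and $B=V_\star V_\star^\top$. This cross is $d$-good for $c\le1/20000$, and the noise condition of Theorem 5 holds. Start from $S_0=0$, which satisfies (4) because $\rho\ge\|S_\star\|_\infty$.

Now $C_k=W_k=R_k=Y-S_k$, so (3) uses $Y$ only through products with vectors. It remains to avoid computing a median for all $n^2$ entries.

Use $w=\Theta(s\log n)$ buckets. For each binary digit of the column index, also split each bucket into two halves according to that digit, and compute both sums as in (3). In each bucket, choose the half of larger magnitude for every digit. This gives one candidate index per row, bucket and repetition.

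Fix $(i,j)$ with $|[S_\star]_{ij}|>\zeta_k$. Apply the proof of Lemma 9 with a union bound over the halves. With probability at least $0.9$, no other outlier in row $i$ shares the bucket of $j$, and the indices other than $j$ contribute at most $\zeta_k/10$ to each half. Every half containing $j$ then has computed magnitude above $0.7\zeta_k$, and every other half has magnitude at most $0.2\zeta_k$. So $j$ is a candidate. With $q=\Theta(L)$ repetitions, every such entry becomes a candidate at every step, except with probability $e^{-L}$.

Compute and threshold the medians only at the candidates, and set all other entries to zero. Each omitted entry has magnitude at most $\zeta_k=2\zeta_{k+1}$, so (4) is preserved. One further step after $K$ gives accuracy $\varepsilon$. Take $L$ to be a large multiple of $\log(n\rho/\varepsilon)$.

There are $\widetilde O(s)$ sketch vectors in total. By Lemma 10, each requires $\widetilde O(\kappa)$ products with $Y-S_k$ or its transpose. A product with $S_k$ costs $O(sn)$, and decoding costs $\widetilde O(sn)$ in total. ∎

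### A.6 Proofs of the lower bounds

*Proof of Theorem 3.* It suffices to bound the success probability of deterministic algorithms on two input distributions.

**The term $nr$.** Let $X_\star=FG^\top$, where $G$ stacks $n/r$ copies of $\mathrm{Id}_r$. The upper half of $F$ stacks $n/(2r)$ copies of $\mathrm{Id}_r$, and its lower half has independent uniform entries $\pm1/r$.

For every choice of signs, $n/(2r)\preceq F^\top F\preceq n/r$, and each row of $F$ has norm at most $1$. Thus $X_\star$ is $2$-incoherent, $\kappa\le\sqrt2$ and $\sigma_r\ge n/(\sqrt2r)$. A query reveals at most one of the $nr/2$ signs, while accuracy $\varepsilon$ determines all of them. If $Q<nr/2$, some sign is unread and the success probability is at most $1/2$.

**The term $\mu^2r^2$.** Put $b=n/(\mu r)$. Place $r-1$ all-ones $b\times b$ blocks on the diagonal of the upper left quadrant. Divide the lower right quadrant into $\mu^2r^2/4$ cells of size $b\times b$, and fill one uniformly random cell with ones. This matrix has rank $r$, is $\mu$-incoherent, and has all nonzero singular values equal to $b$.

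Until the algorithm hits the random cell, it follows a fixed sequence of queries. That sequence meets at most $Q$ cells. If it never hits the cell, its output is correct for at most one further position. Hence $4(Q+1)/(\mu^2r^2)\ge2/3$. ∎

*Proof of Theorem 4.* Put $t=\lceil2/c\rceil$ and $n=tr+1$. Let $E$ stack $t$ copies of $\mathrm{Id}_r$, and define
$$Y=\begin{bmatrix}EZE^\top&Eg/\kappa_0\\ f^\top E^\top/\kappa_0&0\end{bmatrix},\qquad F=\begin{bmatrix}E\\ f^\top Z^{-1}/\kappa_0\end{bmatrix},\qquad G=\begin{bmatrix}E\\ (Z^{-1}g)^\top/\kappa_0\end{bmatrix}.$$
Only $Y$ is computed, at cost $O(r^2)$. The matrix $X_\star=FZG^\top$ agrees with $Y$ except at $(n,n)$, where it equals $f^\top Z^{-1}g/\kappa_0^2$.

The rows of $F$ and $G$ have norm at most $1$, and their Gram matrices have spectra in $[t,t+1]$. Therefore $\|X_\star\|_\infty\le1$ and $\kappa\le2\kappa_0$. The squared row norms of $U_\star$ and $V_\star$ are at most $1/t\le2r/n$. Finally, $\alpha=1/n\le c/(2r)$. ∎

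## Appendix B: Complexity of SRPCA

We work on the success event of Theorem 5. One repetition of $\mathrm{Sketch}(T,s)$ has the following costs.

1. Forming $Y_{:,T}\Phi$ and $(R_k)_{:,T}\Phi$ costs $O(\bar n|T|+\bar ns)$, since each row of $\Phi$ has one nonzero entry.
2. There are $O(s)$ linear solves. Each right-hand side has norm at most $49\rho^2\bar n^3$, and $\lambda_k\ge\zeta_k>\varepsilon/2$. The required relative residual is therefore at least $e^{-O(L)}$. By Lemma 10, each solve costs $O(\kappa_WL^2m^2)$.
3. Multiplying the solutions by $C_k$ costs $O(s\bar nm)$.
4. Reading the estimates and taking medians costs $O(\bar n|T|)$ per repetition.

The iteration has $O(L)$ steps, each with $O(L)$ repetitions and with $|T|=m$ and $s=d$. The detection pass has $O(L)$ repetitions. This gives the counts in Theorem 5.

For Theorem 6, the uniform round applies these counts with $\bar n=m=m_0$ and costs $\widetilde O(\kappa m_0^2)$. The weighted round needs $O(\log n)$ further solves, each to relative residual $e^{-O(L)}$. Lemma 10 applies to them because $\|W-W_\star\|_2\le\eta\lambda/2\le\lambda/10$. The total is $\widetilde O(\kappa\mu^2r^2)$.

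For Remark 1, border $Y$ with the uniform sample and omit the weighted round. Appendix A.4 shows that this cross is $d_0$-good with $\kappa_W\le3\kappa$. That argument uses $\mu$ and $r$ only through an upper bound on their product, and it does not use the last inequality of (5). Theorem 5 with $m=m_0$ then gives the cost $\widetilde O(\mu rn+\kappa\mu^2r^2)$.
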